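# THE COST OF RECOMPUTING AN EIGENPAIR OF A PARAMETER-DEPENDENT HERMITIAN MATRIX

Claude

*Autonomous unpublished manuscript*

**Abstract.**

We determine how many matrix-vector products are needed to compute the smallest eigenpair of a Hermitian matrix, depending affinely on $d$ parameters, at $P$ parameter values. We assume that a good approximate eigenvector is available and that the matrix varies by at most $\rho\le 1/6$, in a relative sense that keeps the eigenvalue isolated. The $j$th eigenvalue of the Newton correction matrix is assumed to lie in $[\mu_j,\kappa]$, where $1=\mu_1\le\mu_2\le\dots\le\kappa/2$ and $\mu_{2j}\le4\mu_j$. In exact arithmetic, and for an accuracy $\varepsilon$ below a sufficiently high power of $\rho$, the worst-case number of products is of order

$$\min_{k\ge1}\,(k+DL)\sqrt{\kappa/\mu_k},\qquad L=\log\frac1\varepsilon,\quad D=\min\Big\{P,\Big(\frac{L}{\log(1/\rho)}\Big)^d\Big\}.$$

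The power and the constants depend only on $d$. The upper bound is attained by a deterministic inexact Rayleigh quotient-type method with a cumulatively tuned preconditioner. The lower bound holds for all randomized methods, even if only eigenvalues are wanted. If $\mu_j$ grows like $j^{2/\nu}$, as for second order elliptic problems in $\nu$ dimensions, the cost is of order $\sqrt\kappa\,(DL)^{1-1/\nu}+DL$.

*AMS subject classification:* 65F15, 65F10, 65Y20, 68Q17.

*Key words:* Eigenvalue reanalysis, inexact Newton method, tuned preconditioner, matrix-vector complexity.

## 1 Introduction.

We consider a Hermitian matrix

$$A(\sigma)=A_0+\sigma_1A_1+\dots+\sigma_dA_d\in\mathbb C^{n\times n},\qquad \sigma\in[-1,1]^d, \tag{1.1}$$

whose smallest eigenvalue $\lambda(\sigma)$ and corresponding eigenvector are requested for many values of $\sigma$. The matrix can only be multiplied by vectors, and a good approximate eigenvector is known. This is the situation for which Simoncini and Eldén [18] analyzed inexact Rayleigh quotient-type methods. Their motivation was the reanalysis of a vibrating structure after a change of materials, and their main test problem has the form (1.1).

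The analysis in [18], like its successors [6, 8, 20], treats one matrix at a time. For a family of matrices, two further devices are in common use. Reduced basis methods reuse the computed *eigenvectors* [7, 10, 19]. Deflation, recycling and quasi-Newton preconditioning reuse information from the *inner iterations* [11, 13, 16]. Lower bounds valid for all methods are known for a single eigenproblem or linear system [3, 5, 17]. To our knowledge, it was not known how much can be saved in total when the eigenpair is computed again and again.

The purpose of this paper is to settle this question up to constant factors, under the assumptions of Section 2: small relative changes, a regular lower bound on the spectrum, and a sufficiently small tolerance $\varepsilon$. The answer can be stated as follows. *All the requests together cost as much as a single eigenpair computed to accuracy $\varepsilon^D$.* Here $D$ is the smaller of the number of requests and the number of polynomial coefficients needed to represent the eigenvector as a function of $\sigma$.

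What this means depends on the spectrum. If only the gap is known, then reusing inner iterations cannot save more than a constant factor in the worst case. If the eigenvalues obey a Weyl law in dimension $\nu$, then reuse divides the leading term of the cost by $D^{1/\nu}$, and no method does better. This gain comes on top of the superlinear convergence already present in a single solve [1, 2].

We first state the result precisely. Sections 3 and 4 give the method. It solves the Newton correction equation of [18] inexactly, and whenever the inner solver performs badly it makes a permanent rank-one change to the preconditioner. A determinant limits the number of these changes over the entire computation. Sections 5 and 6 give the lower bound, which rests on a second determinant: for a Wishart matrix, one product can shrink the volume spanned by several residuals only slightly, however the product is chosen. Section 7 treats elliptic spectra.

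Throughout the paper, $\|\cdot\|$ is the 2-norm and $\|x\|_H=(x^*Hx)^{1/2}$. We write $X\preceq Y$ if $Y-X$ is positive semidefinite. Logarithms are natural and $L=\log(1/\varepsilon)$. The letters $c,C$ denote positive absolute constants and $c_d,C_d$ positive constants depending only on $d$; their values may change from line to line. Arithmetic is exact.

## 2 The reanalysis problem and its cost.

Let $z$ be the given approximate eigenvector, $\|z\|=1$, and shift the matrix so that $z^*A_0z=1$. Put

$$\Pi=I-zz^*,\qquad G=I+\Pi(A_0-I)\Pi,$$

and let $B$ be the restriction of $\Pi(A_0-I)\Pi$ to $z^\perp$. This is the coefficient matrix of the Newton correction equation [18, (2.2)]. Denote its eigenvalues by $\beta_1\le\beta_2\le\cdots$. If $z$ is an eigenvector of $A_0$, then $G=A_0$ and the $\beta_j$ are the distances from its eigenvalue to the remaining ones.

A *profile* is an infinite sequence $1=\mu_1\le\mu_2\le\dots\le\kappa/2$. The condition $\mu_1=1$ fixes the scale. We call the profile *regular* if $\mu_{2j}\le4\mu_j$ for all $j$. Given a profile and $0<\rho\le1/6$, we consider the class of all families (1.1), of any order $n$, such that

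$$\mu_j\le\beta_j\le\kappa\qquad (1\le j<n), \tag{2.1}$$

and such that every $A=A(\sigma)$, $\sigma\in[-1,1]^d$, satisfies

$$-\rho\, G\preceq A-G\preceq\rho\, G. \tag{2.2}$$

The bound (2.2) is relative, so $\|A-G\|$ may be much larger than the gap. This is what happens when the coefficients of a differential operator change.

A method knows $z$ and the data defining the class. It may form *products* $A(\sigma)v$, for any $\sigma$ in the cube and any $v$. Only products are counted. The method must answer $P$ requests, $1\le P\le\infty$, each consisting of a value of $\sigma$. We say that *the cost is of order* $\Gamma$ if both of the following hold.

* **Upper bound.** A deterministic method, receiving the requests one at a time, returns for each a unit vector $x$ and the number $\theta=x^*A(\sigma)x$, with $\theta-\lambda(\sigma)\le\varepsilon^2$. On every family in the class it uses at most a constant times $\Gamma$ products in total.
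* **Lower bound.** There is a fixed list of $P$ requests with the following property. Suppose that a randomized method knows the list and, on every family in the class, returns with probability at least $1/2$ all the requested eigenvalues to within $\varepsilon^2$. Then in the worst case it uses at least a constant times $\Gamma$ products.

By Lemma 3.1 below, the gap of $A(\sigma)$ is at least $1/2$. Hence the sine of the angle between $x$ and the eigenvector is at most $\sqrt2\,\varepsilon$.

Define

$$\Phi(t)=\min_{k\ge1}\,(k+t)\sqrt{\kappa/\mu_k},\qquad t>0. \tag{2.3}$$

This function is nondecreasing, $\Phi(t)\ge t$, and $\Phi(at)\le a\Phi(t)$ for $a\ge1$.

**Theorem 2.1.** *Let the profile be regular and let $0<\rho\le1/6$.*

(a) *There is a constant $C_d$ such that, for $\varepsilon\le\rho^{C_d}$, the cost is of order*

$$\Phi\Big(L\,\min\Big\{P,\Big(\frac{L}{\log(1/\rho)}\Big)^d\Big\}\Big),$$

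*with constants depending only on $d$.*

(b) *There is an absolute constant $C$ such that, for $d\ge P$ and $\varepsilon\le(\rho/P)^C$, the cost is of order $\Phi(PL)$, with absolute constants.*

No factor $\log\kappa$ or $\log n$ is hidden in the constants. The upper bounds are proved at the end of Section 4 and the lower bounds at the end of Section 6. Regularity is used only for the upper bounds.

## 3 An inexact iteration with cumulative tuning.

In this section $A$ is any Hermitian matrix satisfying (2.2), and $\lambda$ is its smallest eigenvalue. Let $a=z^*Az$ and $b=\Pi Az$, and let $M$ be the restriction of $\Pi A\Pi$ to $z^\perp$. For $u\perp z$ define

$$\theta(u)=\frac{(z+u)^*A(z+u)}{1+\|u\|^2},\qquad r(u)=b+(M-\theta(u)I)u .$$

We call $u$ *admissible* if $\theta(u)\le a$.

**Lemma 3.1.** *We have $1-\rho\le\lambda\le a\le1+\rho$, and all other eigenvalues of $A$ are at least $5/3$. Moreover,*

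$$\tfrac12B\preceq M-\theta I\preceq\tfrac32B\qquad\text{for }|\theta-1|\le\rho. \tag{3.1}$$

*The eigenvector for $\lambda$ can be written as $z+u_*$ with $u_*$ admissible. Every admissible $u$ satisfies $\|u\|^2\le2/3$ and*

$$\theta(u)-\lambda\le\tfrac32\|u-u_*\|_B^2,\qquad \|u-u_*\|_B\le10\,\|r(u)\|_{B^{-1}}. \tag{3.2}$$

Proof. The matrix $G$ has the simple eigenvalue 1, and its other eigenvalues are at least 2. The first assertion therefore follows from (2.2) and the minimax principle. Since $B\succeq I$, the matrix $M-\theta I-B$ lies between $\pm\rho(2I+B)$, and hence between $\pm3\rho B$. This gives (3.1).

If a nonzero vector $\alpha z+u$, with $u\perp z$, has Rayleigh quotient at most $a$, then

$$(1-\rho)(|\alpha|^2+2\|u\|^2)\le(1+\rho)(|\alpha|^2+\|u\|^2).$$

Thus $\|u\|^2\le\frac23|\alpha|^2$. This applies in particular to the eigenvector.

Let $v=u-u_*$ and $\theta=\theta(u)$. Since $(A-\lambda I)(z+u_*)=0$, we have

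$$(\theta-\lambda)(1+\|u\|^2)=v^*(M-\lambda I)v,\qquad r(u)=(M-\lambda I)v-(\theta-\lambda)u .$$

The first identity and (3.1) give $\frac3{10}\|v\|_B^2\le\theta-\lambda\le\frac32\|v\|_B^2$. The two identities together give $v^*r(u)=(\theta-\lambda)(1+u_*^*u)$, and $|1+u_*^*u|\ge1/3$. Therefore $\frac1{10}\|v\|_B^2\le\|v\|_B\|r(u)\|_{B^{-1}}$. □

We solve the correction equation approximately, with its matrix frozen at $B$, by applying an approximate inverse $H$. Initially $H$ is a fixed number of Chebyshev steps. Choose $\tau\in[1,\kappa]$ and let $m=\lceil\sqrt{\kappa/\tau}\,\rceil$. With $T_m$ the Chebyshev polynomial, define the polynomial $p$ of degree $2m-1$ by

$$1-tp(t)=R(t)^2,\qquad R(t)=T_m\Big(\frac{2\kappa+\tau-2t}{2\kappa-\tau}\Big)\Big/T_m\Big(\frac{2\kappa+\tau}{2\kappa-\tau}\Big).$$

Since $T_m(1+x)\ge1+m^2x$ for $x\ge0$, the denominator is at least 2. Thus $|R|\le1/2$ on $[\tau,\kappa]$. By convexity, $0\le R(t)\le1-t/(2\tau)$ on $[0,\tau]$. It follows that

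$$\tfrac12\min\{1,t/\tau\}\le tp(t)\le1\qquad(0<t\le\kappa). \tag{3.3}$$

Hence $H_0=p(B)$ is a good approximate inverse except on the eigenvalues below $\tau$. The algorithm corrects it on those only when they cause trouble.

**Algorithm 1.** Given $z$, $\tau$ and a tolerance $0<\delta\le1/2$

> Set $H=p(B)$
> **for** each requested matrix $A$
> &emsp;Set $u=0$
> &emsp;**repeat**
> &emsp;&emsp;Compute $\theta=\theta(u)$, $\ r=r(u)$, $\ s=Hr$, $\ \varphi=r^*s$
> &emsp;&emsp;**if** $\varphi\le\delta^2/(200\tau)$ **then** return $(\theta,z+u)$ and go to the next request
> &emsp;&emsp;**if** $s^*Bs\ge\varphi/5$ **then** set $u=u-\frac23s$ &emsp;(correction step)
> &emsp;&emsp;**else** set $w=s-HBs$, $\ H=H+ww^*/(w^*Bs)$ &emsp;(tuning step)

The matrix $H$ is never reset. It is applied as $p(B)$ plus the stored rank-one terms, so one pass through the loop takes at most $4m$ products.

A tuning step enforces $HBs=s$. This is the symmetric rank-one quasi-Newton update. It is also the rank-one tuning that Freitag and Spence [6] developed following the preconditioning strategy of [18, Section 6]. Measuring progress by a determinant is a familiar idea in quasi-Newton theory [14, 21]. In the next lemma the threshold $1/5$ makes the resulting count independent of $n$.

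**Lemma 3.2.** *Let $\Psi(\tau)=\sum_j\log\max\{1,\tau/\beta_j\}$. All tuning steps are well defined, and $H_0\preceq H\preceq B^{-1}$ throughout. If the $i$th tuning step takes $H$ to $H_+$, then $H_+\preceq g_iH$, where $g_i=\det H_+/\det H$. Over all requests together there are at most $\Psi(\tau)/\log2$ tuning steps, and $\sum_i\log g_i\le2\Psi(\tau)$.*

Proof. Put $\hat H=B^{1/2}HB^{1/2}$, $\Delta=I-\hat H$ and $\hat s=B^{1/2}s$. By (3.3), initially $\hat H\succ0$ and $\Delta\succeq0$. Suppose that this holds before a tuning step. At such a step

$$\varphi=\hat s^*\hat H^{-1}\hat s>5\|\hat s\|^2 .$$

Hence $\Delta\hat s\ne0$, and $w^*Bs=\hat s^*\Delta\hat s>0$. The update reads

$$\Delta_+=\Delta-\frac{\Delta\hat s\hat s^*\Delta}{\hat s^*\Delta\hat s},$$

so $0\preceq\Delta_+\preceq\Delta$ by the Cauchy–Schwarz inequality. Using $\Delta+\Delta\hat H^{-1}\Delta=\hat H^{-1}-I$, we obtain

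$$g_i=1+\frac{\hat s^*\Delta\hat H^{-1}\Delta\hat s}{\hat s^*\Delta\hat s}=\frac{\varphi-\|\hat s\|^2}{\hat s^*\Delta\hat s}>4 .$$

The eigenvalues of $H^{-1}H_+$ are $1,\dots,1,g_i$, which gives $H_+\preceq g_iH$.

After $t$ tuning steps, $\hat H_0^{-1/2}\hat H\hat H_0^{-1/2}$ is the identity plus a positive semidefinite matrix of rank at most $t$. It is also bounded above by $\hat H_0^{-1}$, whose $j$th largest eigenvalue is at most $2\max\{1,\tau/\beta_j\}$ by (3.3). Taking determinants,

$$4^t\le g_1\cdots g_t\le2^te^{\Psi(\tau)} .$$

Thus $2^t\le e^{\Psi(\tau)}$, and both bounds follow. □

**Theorem 3.3.** *Assume that $I\preceq B\preceq\kappa I$. Apply Algorithm 1 to any $P$ Hermitian matrices satisfying (2.2). Each returned pair satisfies $\|u-u_*\|_B\le\delta$ and $\theta-\lambda\le\frac32\delta^2$. The total number of products is at most*

$$C\sqrt{\kappa/\tau}\,\big(\Psi(\tau)+P\log(\tau/\delta)\big). \tag{3.4}$$

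Proof. Consider a correction step from an admissible $u$ to $u_+$, and write $M_\theta=M-\theta I$. By (3.1) and $B\preceq H^{-1}$, we have $0\le s^*M_\theta s\le\frac32\varphi$. Therefore

$$(z+u_+)^*(A-\theta I)(z+u_+)=-\tfrac43\varphi+\tfrac49s^*M_\theta s\in\big[-\tfrac43\varphi,-\tfrac23\varphi\big].$$

It follows that $u_+$ is admissible. Dividing by $1+\|u_+\|^2\in[1,5/3]$ gives

$$\tfrac25\varphi\le\theta-\theta_+\le\tfrac43\varphi. \tag{3.5}$$

Since $u=0$ is admissible, all iterates are. Moreover, the sum of $\varphi$ over the correction steps of one request is at most $\frac52(a-\lambda)\le1$.

The new residual is $r_+=r-\frac23M_\theta s+(\theta-\theta_+)u_+$. We have $M_\theta HM_\theta\preceq\frac32M_\theta$ and $s^*M_\theta s\ge\frac12s^*Bs\ge\varphi/10$. Hence

$$\|r-\tfrac23M_\theta s\|_H^2\le\varphi-\tfrac23s^*M_\theta s\le\tfrac{14}{15}\varphi .$$

Also $\|u_+\|_H\le\|u_+\|\le1$, because $H\preceq B^{-1}\preceq I$. With (3.5) this gives

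$$\sqrt{\varphi_+/\varphi}\le1-\tfrac1{30}+\tfrac43\sqrt\varphi\le1-\tfrac1{60}+27\varphi,$$

and so $\varphi_+\le\varphi\exp(-\frac1{30}+54\varphi)$. By Lemma 3.2, the $i$th tuning step multiplies $\varphi$ by at most $g_i$.

At the start of a request, $\varphi\le\|b\|_{B^{-1}}^2\le2\rho^2\le1$. Indeed, $|v^*b|=|v^*(A-G)z|\le\sqrt2\rho\|v\|_B$ for $v\perp z$. If the request reaches an $N$th correction step, then just before that step

$$\frac{\delta^2}{200\tau}<\varphi\le\exp\Big(-\frac{N-1}{30}+54+{\sum}'\log g_i\Big),$$

where $\sum'$ runs over the tuning steps of this request. Thus $N\le C\log(\tau/\delta)+30\sum'\log g_i$. Summing over the requests and using Lemma 3.2, we find at most $C(\Psi(\tau)+P\log(\tau/\delta))$ passes in all. This proves (3.4).

Finally, $H\succeq H_0\succeq B^{-1}/(2\tau)$ by (3.3). At termination, therefore, $\|r\|_{B^{-1}}\le\delta/10$, and (3.2) gives the stated accuracy. □

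The term $\Psi(\tau)$ in (3.4) is not multiplied by $P$. The small eigenvalues are paid for once, although the matrix changes and their eigenvectors are never computed.

**Corollary 3.4.** *Assume (2.1) with a regular profile, and let $\delta\le1/(2P)$. For a suitable $\tau$, Algorithm 1 uses at most $C\,\Phi(P\log(1/\delta))$ products.*

Proof. Take $\tau=\mu_k$. Regularity gives $\mu_k\le4(k/j)^2\mu_j$ for $j\le k$. Hence

$$\Psi(\tau)\le\sum_{j\le k}\log\frac{4k^2}{j^2}\le4k,\qquad P\log\tau\le2P\log(2k)\le2P\log(2P)+2k .$$

Thus (3.4) is at most $C\sqrt{\kappa/\mu_k}\,(k+P\log(1/\delta))$. Now minimize over $k$. □

With this choice at most $6k$ rank-one terms are stored. For a profile that is not regular, the estimates $\Psi(\mu_k)\le k\log\kappa$ and $\tau\le\kappa$ give the same bound with an extra factor $\log\kappa$.

A Hermitian positive definite preconditioner $K$ on $z^\perp$ can be included by starting from $H_0=p(KB)K$. Then $B^{1/2}H_0B^{1/2}=Xp(X)$ with $X=B^{1/2}KB^{1/2}$. If $B\succeq I$ and the eigenvalues of $KB$ lie in $[1,\kappa]$, the proofs are unchanged, with these eigenvalues in place of the $\beta_j$.

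## 4 Many parameter values.

Once enough eigenvectors have been computed, further requests need no products. This is the usual argument for reduced bases (cf. [19]), based on analytic perturbation theory [9]. We give it in the energy norm, so that $\kappa$ does not enter.

**Proposition 4.1.** *Let $\varepsilon\le1/6$. Suppose that $J$ and $D=\binom{J+d}{d}$ satisfy $(D+1)(3\rho)^J\le\varepsilon/4$. There are points $\sigma^{(1)},\dots,\sigma^{(D)}$, depending only on $J$ and $d$, with the following property. If $\|u_i-u_*(\sigma^{(i)})\|_B\le\varepsilon/(8D)$ for all $i$, then for every $\sigma\in[-1,1]^d$ the smallest Ritz value of $A(\sigma)$ on $\operatorname{span}\{z+u_i\}$ is at most $\lambda(\sigma)+\varepsilon^2$.*

Proof. Let $x(\sigma)=(z+u_*)/(1+\|u_*\|^2)$ be the projection of $z$ on the eigenvector. Then $\|x(\sigma)\|^2\ge3/5$. The circle $|\zeta-1|=1/3$ encloses $\lambda(\sigma)$ and no other eigenvalue, and $\|G(\zeta I-G)^{-1}\|\le3$ on it. Expanding the resolvent gives $x(\sigma)=\sum_{j\ge0}x_j(\sigma)$, where

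$$x_j(\sigma)=\frac1{2\pi i}\oint(\zeta I-G)^{-1}\big[(A(\sigma)-G)(\zeta I-G)^{-1}\big]^jz\,d\zeta .$$

By (2.2), $\|x_j(\sigma)\|_G\le(3\rho)^j$. Each $x_j$ is a polynomial in $\sigma$ of degree at most $j$. Hence $x(\sigma)$ is within $(3\rho)^J$, in the $G$-norm, of a polynomial of degree at most $J$.

Choose the points in the cube to maximize the modulus of the Vandermonde determinant for polynomials of degree at most $J$. By Cramer's rule the Lagrange polynomials $\ell_i$ are then bounded by 1 on the cube. The vector

$$w=\sum_i\ell_i(\sigma)\frac{z+u_i}{1+\|u_*(\sigma^{(i)})\|^2}$$

therefore satisfies

$$\|w-x(\sigma)\|_G\le(D+1)(3\rho)^J+\sqrt2\,\varepsilon/8\le\varepsilon/2 .$$

In particular $\|w\|\ge2/3$. Its Rayleigh quotient exceeds $\lambda(\sigma)$ by at most $\frac76\|w-x(\sigma)\|_G^2/\|w\|^2\le\varepsilon^2$. □

Proof of the upper bounds in Theorem 2.1. For (b), apply Corollary 3.4 with $\delta=\varepsilon/2$.

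For (a), note that $3\rho\le\rho^{1/3}$ and $D+1\le2(J+1)^d\le C_d\,\rho^{-J/6}$. Since $\varepsilon\le\rho$, Proposition 4.1 applies with some $J\le C_dL/\log(1/\rho)$. Put $\delta=\varepsilon/(8D)$. Then

$$D\le C_d\big(L/\log(1/\rho)\big)^d,\qquad \log(1/\delta)\le C_dL .$$

If $P\le D$, apply Algorithm 1 to the requests. Otherwise apply it to the $D$ matrices $A(\sigma^{(i)})$. Then obtain the action of $A_0,\dots,A_d$ on the computed vectors with $(d+1)D$ further products, and answer every request by a Rayleigh–Ritz step. In either case Corollary 3.4 bounds the total by $C_d\,\Phi(L\min\{P,D\})$. □

## 5 On the information in a matrix-vector product.

Write $W\sim\mathcal W(N,q)$ if $W=\Xi\,\Xi^T$, where $\Xi$ is an $N\times(N+q)$ matrix of independent real standard normal variables. We use the following classical facts.

**Lemma 5.1** ([12, Theorems 3.2.10 and 3.2.12]). *Let $W\sim\mathcal W(N,q)$ and let $v$ be a fixed unit vector. Write*

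$$Wv=\chi^2v+\chi g,\quad \chi>0,\quad g\perp v,\qquad W'=W-\frac{Wvv^TW}{v^TWv}.$$

*Then $\chi$, $g$ and $W'$ are independent. The variable $\chi^2$ is chi-squared with $N+q$ degrees of freedom, $g$ is standard normal on $v^\perp$, and $W'\sim\mathcal W(N-1,q)$ on $v^\perp$. For fixed $x\ne0$, the ratio $\|x\|^2/(x^TW^{-1}x)$ is chi-squared with $q+1$ degrees of freedom.*

Thus what remains unknown after a product is again a Wishart matrix. Braverman, Hazan, Simchowitz and Woodworth [3] used this observation to prove lower bounds for a single problem. We combine it with a volume estimate, which handles many problems at once and at high accuracy.

**Theorem 5.2.** *Let $D,q\ge1$, $N\ge4(D+3)$ and $W\sim\mathcal W(N,q)$. Let $x_1,\dots,x_D\in\mathbb R^N$ be fixed vectors with Gram determinant at least $V^{2D}$, where $V>0$. Suppose that a deterministic method multiplies $W$ by at most $N/2$ adaptively chosen real vectors and returns numbers $y_1,\dots,y_D$. Then, for every $\delta>0$,*

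$$\Pr\big(|y_i-x_i^TW^{-1}x_i|\le\delta\text{ for all }i\big)\le\frac1{10}+\frac{\delta\,(q+3)^2}{V^2}\exp\Big(\frac{20q}D+90\Big). \tag{5.1}$$

Proof. We may assume that exactly $\lfloor N/2\rfloor$ products are formed, with orthonormal vectors $v_1,v_2,\dots$. Put $W_0=W$ and $X_0=[x_1,\dots,x_D]$. With $v=v_{t+1}$, define

$$W_{t+1}=W_t-\frac{W_tvv^TW_t}{v^TW_tv},\qquad X_{t+1}=X_t-\frac{W_tv\,(v^TX_t)}{v^TW_tv}.$$

We regard $W_t$ as an operator on $\{v_1,\dots,v_t\}^\perp$. This space contains the columns of $X_t$, which are the Galerkin residuals.

By induction, $W-W_t$ and $X_t$ are determined by the first $t$ products. Learning $Wv_{t+1}$ is therefore the same as learning $W_tv_{t+1}$. By Lemma 5.1, given the first $t$ products, $W_t\sim\mathcal W(N-t,q)$. Block elimination gives

$$X_t^TW_t^{-1}X_t=\frac{X_t^Tvv^TX_t}{v^TW_tv}+X_{t+1}^TW_{t+1}^{-1}X_{t+1}. \tag{5.2}$$

*The effect of one product.* Condition on the first $t$ products, and consider

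$$\omega=\det(X_{t+1}^TX_{t+1})/\det(X_t^TX_t).$$

This ratio does not change if $X_t$ is multiplied on the right by a nonsingular matrix. We may thus take the columns of $X_t$ orthonormal, with all but the first orthogonal to $v$. Write the first as $\alpha v+w$, where $w\perp v$ and $\alpha^2+\|w\|^2=1$. Only this column changes, and it becomes $w-\alpha g/\chi$. Projecting out the other columns, we get

$$\omega=\|w-\alpha y\|^2,\qquad y=g'/\chi .$$

Here $g'$ is standard normal in a space of dimension $p=N-t-D$ containing $w$. The variable $\chi^2$ is independent of $g'$ and has $p+q+D$ degrees of freedom. In particular $\omega>0$ almost surely.

Recall that the reciprocal of a chi-squared variable with $k>2$ degrees of freedom has mean $1/(k-2)$. Hence

$$\mathbb E\,\omega=1-\alpha^2+\frac{\alpha^2p}{p+q+D-2}\le1. \tag{5.3}$$

Let $S=\|w\|^2+\alpha^2\|y\|^2$. Let $\psi$ be the angle between $y$ and $w$, or between $y$ and any fixed direction if $w=0$. The symmetry $y\mapsto-y$ and the inequality $2|\alpha|\,\|w\|\,\|y\|\le S$ give

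$$\mathbb E\log\omega\ge\mathbb E\log S+\tfrac12\mathbb E\log\sin^2\psi .$$

By concavity, $\log S\ge\alpha^2\log\|y\|^2$. By Jensen's inequality,

$$\mathbb E\log\|y\|^2\ge\log\frac{p-2}{p+q+D},\qquad \mathbb E\log\sin^2\psi\ge-\log\mathbb E\frac1{\sin^2\psi}=\log\frac{p-3}{p-2}.$$

Both right-hand sides are negative, and $p-3\ge N/4$. Therefore, whatever the choice of $v$,

$$\mathbb E\log\omega\ge\log\frac{p-3}{p+q+D}\ge-\frac{4(q+D+3)}N. \tag{5.4}$$

*The effect of all products.* Now let $t=\lfloor N/2\rfloor$ and $\Omega=\det(X_t^TX_t)/\det(X_0^TX_0)$. By (5.3), $\mathbb E\,\Omega\le1$, so the positive part of $\log\Omega$ has mean at most 1. By (5.4), $\mathbb E\log\Omega\ge-2(q+D+3)$. The negative part of $\log\Omega$ thus has mean at most $2q+9D$. By Markov's inequality, $\log\Omega\ge-20q-90D$ with probability at least $9/10$.

In that event, Hadamard's inequality provides a column $x$ of $X_t$, say the $i$th, with

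$$\|x\|^2\ge V^2\exp(-20q/D-90). \tag{5.5}$$

The event, the index $i$, the vector $x$ and the output $y_i$ are all determined by the products. By (5.2) and Lemma 5.1, given the products, $x_i^TW^{-1}x_i$ is a known number plus $\|x\|^2/Y$. Here $Y$ is chi-squared with $q+1$ degrees of freedom.

The chi-squared densities satisfy $s^2f_k(s)=k(k+2)f_{k+4}(s)$ and $f_{k+4}\le1/2$. The density of $1/Y$ is therefore at most $(q+3)^2/2$. So the conditional probability that $y_i$ is correct to within $\delta$ is at most $\delta(q+3)^2/\|x\|^2$. Together with (5.5), this proves (5.1). □

## 6 A lower bound for all methods.

We must embed $D$ quadratic forms of $W^{-1}$ in the smallest eigenvalue of a family with only $d$ parameters. The first step is an affine family of linear systems whose solutions span a large volume.

**Lemma 6.1.** *Let $J\ge1$ and $1\le D\le\binom{J+d}d-1$. There are a real symmetric matrix $Z(\sigma)$ and a real vector $f(\sigma)$, both linear in $\sigma$, with*

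$$\|Z(\sigma)\|\le\rho/2,\qquad\|f(\sigma)\|\le\rho/4\qquad\text{on }[-1,1]^d,$$

*and there are $D$ points of the cube at which the vectors $g(\sigma)=(I-Z(\sigma))^{-1}f(\sigma)$ have Gram determinant at least $V^{2D}$, where $V=(\rho/(11d^2))^J$.*

Proof. Consider first the Hilbert space with an orthonormal basis $e_w$ indexed by the finite words $w$ in the letters $1,\dots,d$. Let $S_ie_w=e_{iw}$. The $S_i$ are isometries with orthogonal ranges, so $\|\sum\sigma_iS_i\|=\|\sigma\|$. Put $\gamma=\rho/(4d)$ and

$$Z(\sigma)=\gamma\sum_i\sigma_i(S_i+S_i^T),\qquad f(\sigma)=Z(\sigma)e_\emptyset .$$

The norm bounds follow.

For $\xi\in\mathbb R^d$ with $\|\xi\|\le\gamma$, let $k_\xi=\sum_w\xi^we_w$, where $\xi^w$ is the product of the $\xi_i$ over the letters of $w$. Then $\sum\xi_iS_ik_\xi=k_\xi-e_\emptyset$ and $S_i^Tk_\xi=\xi_ik_\xi$. The point $\sigma=\xi/(\gamma(1+\|\xi\|^2))$ lies in the cube, and there

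$$(I-Z(\sigma))k_\xi=\frac{e_\emptyset}{1+\|\xi\|^2},\qquad g(\sigma)=(1+\|\xi\|^2)k_\xi-e_\emptyset .$$

Order the nonzero multi-indices by total degree and let $\mathcal A$ be the first $D$ of them. Then $|\alpha|\le J$ on $\mathcal A$. Take the points corresponding to $\xi=\gamma\alpha/J$, $\alpha\in\mathcal A$.

For each $\beta\in\mathcal A$ select one word with letter counts $\beta$, and project on these $D$ coordinates. A projection does not increase a Gram determinant. So the determinant we seek is at least the square of

$$\det\big[(\gamma\alpha/J)^\beta\big]_{\alpha,\beta\in\mathcal A}=\prod_{\beta\in\mathcal A}\beta!\,(\gamma/J)^{|\beta|}.$$

To verify this identity, replace the monomials $\alpha^\beta$ by the falling factorials $\prod_i\alpha_i(\alpha_i-1)\cdots(\alpha_i-\beta_i+1)$. This is a unit triangular change of basis within $\mathcal A$, and it makes the matrix triangular with diagonal entries $\beta!$.

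Since $\beta!\ge|\beta|!/d^{|\beta|}$ and $J^j/j!\le e^J$, each factor in the product is at least $(\gamma/(ed))^J$, which is strictly larger than $V$.

Finally, compress $Z(\sigma)$ to the words of length at most $\ell$. The norm bounds are preserved, and the first $\ell$ terms of $g=\sum_{j\ge1}Z^je_\emptyset$ are unchanged. For large $\ell$ the Gram determinant is thus still at least $V^{2D}$. □

**Theorem 6.2.** *There are absolute constants $c$ and $L_0$ with the following property. Let the profile be arbitrary, and suppose that the integers $J,D\ge1$ satisfy*

$$L\ge\max\big\{L_0,\ 20J\log(11d^2/\rho)\big\},\qquad D\le\binom{J+d}d-1. \tag{6.1}$$

*Then there are $D$ requests such that any randomized method which, on every family in the class, returns all $D$ eigenvalues to within $\varepsilon^2$ with probability at least $1/2$, needs at least $c\,\Phi(DL)$ products. This holds even if $z$ is an exact eigenvector of $A_0$.*

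Proof. *The family.* Take $Z$, $f$, $g$ and the requests from Lemma 6.1. Put

$$q=\lceil DL/200\rceil,\qquad N=\lfloor c_0\Phi(DL)\rfloor,\qquad \eta=\varepsilon^{1/4},$$

where $c_0$ is a small absolute constant fixed in the Appendix. Since $\Phi(DL)\ge DL$, a large enough $L_0$ ensures that $N\ge4(D+3)$ and $\eta\le1/10$.

Let $F$ map the span of the $D$ vectors $g(\sigma)$ isometrically into $\mathbb R^N$, and let it vanish on the orthogonal complement. With $W\sim\mathcal W(N,q)$, define

$$A(\sigma)=I+\Lambda\begin{bmatrix}0&\eta^2f(\sigma)^T&0\\ \eta^2f(\sigma)&I-Z(\sigma)&\eta F^T\\0&\eta F&W\end{bmatrix}\Lambda, \tag{6.2}$$

where

$$\Lambda=\operatorname{diag}\big(1,\sqrt{3\kappa/4}\,I,\sqrt h\,I\big),\qquad h=\frac{3\kappa/4}{(\sqrt{N+q}+2\sqrt N)^2}.$$

Let $z$ be the first coordinate vector, so that $A_0z=z$. Only $W$ is random. A product with $A(\sigma)$ can be simulated by two products of $W$ with real vectors.

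Let $w_1\le\dots\le w_N$ be the eigenvalues of $W$, and put $Q=F^TW^{-1}F$. We show in the Appendix that, with probability at least $9/10$,

$$hw_N\le\tfrac34\kappa,\qquad \tfrac9{10}hw_j\ge\mu_j\quad(1\le j\le N),\qquad Q\preceq I. \tag{6.3}$$

*Membership of the class.* Assume (6.3). Since $\|W^{-1/2}F\|\le1$, the matrix $B$ lies between $(1\pm\eta)\operatorname{diag}(\frac34\kappa I,hW)$. Together with (6.3) and $\mu_j\le\kappa/2$, this gives (2.1).

Next write $\Lambda x=[x_0;x_1;x_2]$. Then $x^*A_0x\ge|x_0|^2+\frac9{10}\|x_1\|^2$, whereas

$$|x^*(A(\sigma)-A_0)x|\le\tfrac\rho2|x_0|\,\|x_1\|+\tfrac\rho2\|x_1\|^2\le\tfrac{3\rho}4\big(|x_0|^2+\|x_1\|^2\big).$$

Since $G=A_0$, this gives (2.2).

*The eigenvalue.* Continue to assume (6.3), and use the notation of Section 3. Here $a=1$, and $\vartheta=1-\lambda(\sigma)\ge0$ satisfies $\vartheta=b^T(M-I+\vartheta I)^{-1}b$. Block elimination in (6.2) gives

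$$b^T(M-I)^{-1}b=\eta^4s,\qquad s=f^T(I-Z-\eta^2Q)^{-1}f .$$

The last inverse has norm at most 2, so $0\le s\le1/2$. Also $\|g\|\le1/12$.

By (3.1), $M-I\succeq\frac12I$. Hence $\eta^4s/(1+2\vartheta)\le\vartheta\le\eta^4s$, and so $|\vartheta-\eta^4s|\le2\vartheta^2\le\eta^8/2$. The resolvent identity gives

$$s=f^Tg+\eta^2g^TQg+\eta^4g^TQ(I-Z-\eta^2Q)^{-1}Qg,$$

where the last term has modulus at most $\eta^4/2$. Altogether,

$$\big|\,1-\lambda(\sigma)-\eta^4f^Tg-\eta^6(Fg)^TW^{-1}(Fg)\,\big|\le\eta^8=\varepsilon^2 .$$

An approximation of $\lambda(\sigma)$ to within $\varepsilon^2$ therefore determines $(Fg)^TW^{-1}(Fg)$ to within $2\eta^2=2e^{-L/2}$.

*Conclusion.* Suppose that a method as in the statement uses at most $N/4$ products on the class. Run it on (6.2), and stop it if it tries to use more. With probability at least $9/20$, it yields all $D$ quadratic forms to within $2e^{-L/2}$, using at most $N/2$ real products with $W$. By averaging, the same is true for some fixed value of its random choices.

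Now apply Theorem 5.2 to the vectors $Fg(\sigma)$. By (6.1), $V\ge e^{-L/20}$ and $D\le(d+1)^J\le e^{L/20}$. Moreover $q+3\le DL$ and $20q/D\le L/10+20$. The right-hand side of (5.1) is thus at most

$$\tfrac1{10}+2L^2e^{110-L/5},$$

which is less than $9/20$ when $L_0$ is large. This contradiction shows that more than $N/4\ge c\,\Phi(DL)$ products are needed. □

Proof of the lower bounds in Theorem 2.1. For (a), let $J=\lfloor L/(20\log(11d^2/\rho))\rfloor$. If $\varepsilon\le\rho^{C_d}$ with $C_d$ large, then $L\ge L_0$, $J\ge1$ and $J\ge c_dL/\log(1/\rho)$. Take $D=\min\{P,\binom{J+d}d-1\}$, repeating requests if $D<P$. Since $\binom{J+d}d-1\ge J^d/d!$, Theorem 6.2 and the properties of $\Phi$ give the result.

For (b), use only $P$ of the parameters and set the other $A_i$ to zero. Theorem 6.2 then applies with $P$ in place of $d$, $J=1$ and $D=P$. □

## 7 Elliptic spectra.

**Corollary 7.1.** *Let $\nu\ge1$, $0<a\le1$ and $\mu_j=\min\{\kappa/2,\max\{1,aj^{2/\nu}\}\}$. Then Theorem 2.1 holds with $\Phi(t)$ replaced by $\sqrt\kappa\,t^{1-1/\nu}+t$, and with constants that may also depend on $a$.*

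Proof. The profile is regular. Up to constants depending on $a$, $\Phi(t)$ is the minimum over $k$ of $(k+t)(\sqrt\kappa\,k^{-1/\nu}+1)$. For $t\ge1$, the choice $k=\lceil t\rceil$ gives the upper bound. The inequalities $k+t\ge k^{1/\nu}t^{1-1/\nu}$ and $k+t\ge t$ give the lower bound. □

Table 7.1: Order of the cost for fixed $\rho$, under the hypotheses of Theorem 2.1.

| Requests | Gap only ($\mu_j=1$) | Weyl law in dimension $\nu$ |
|---|---|---|
| One | $\sqrt\kappa\,L$ | $\sqrt\kappa\,L^{1-1/\nu}+L$ |
| $P$, with $d\ge P$ | $\sqrt\kappa\,PL$ | $\sqrt\kappa\,(PL)^{1-1/\nu}+PL$ |
| Unlimited, $d$ fixed | $\sqrt\kappa\,L^{d+1}$ | $\sqrt\kappa\,L^{(d+1)(1-1/\nu)}+L^{d+1}$ |

**Example 1.** The test problem of [18] discretizes $-((1+\sigma x)u_x)_x-((1+\sigma y)u_y)_y$ on the unit square, with Dirichlet conditions. The eigenpair at $\sigma=0.15$ is computed there from the one at $\sigma=0$.

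For the five-point scheme with mesh width $h\le1/3$, the difference $A(\sigma)-A(0)$ lies between $\pm|\sigma|A(0)$. The first gap of $A(0)$ is at least its smallest eigenvalue. After shifting and scaling, (2.2) therefore holds with $\rho=1/6$ for $|\sigma|\le1/6$. The eigenvalues of $A(0)$ satisfy

$$\frac4{h^2}\Big(\sin^2\frac{i\pi h}2+\sin^2\frac{j\pi h}2\Big)\ge4(i^2+j^2),\qquad 1\le i,j<1/h .$$

So (2.1) holds for the profile of Corollary 7.1, with $\nu=2$, an absolute constant $a$, and $\kappa=O(h^{-2})$.

Consequently the eigenpairs for *all* $|\sigma|\le1/6$ can be obtained with $O(h^{-1}L+L^2)$ products. For $L\le h^{-1}$, this is the order of the classical Chebyshev estimate for one eigenpair. The matching lower bound concerns the class with this profile, not this particular operator.

## 8 Conclusions.

We have determined the order of the worst-case number of products needed to recompute the smallest eigenpair of an affine Hermitian family. The result assumes small relative changes, a regular profile and a sufficiently small tolerance. An optimal method needs only three ingredients: an inexact Newton-type correction, rank-one tuning that is kept from one request to the next, and a Rayleigh–Ritz step. Neither randomization nor giving up the eigenvectors lowers the order of the cost.

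The analysis counts only products, and the method stores a growing number of vectors. The constants, in particular $L_0$, are large and have not been optimized, and we report no numerical experiments. For irregular profiles our bounds differ by a factor of order at most $\log\kappa$. Interior eigenvalues and rounding errors are not covered.

## Appendix

We prove that (6.3) holds with probability at least $9/10$. Write $m=N+q$ and $W=\Xi\,\Xi^T$. We use two known bounds for a $k\times m$ standard normal matrix with $k\le m$.

* By [4, Theorem II.13], its singular values lie between $\sqrt m-\sqrt k-t$ and $\sqrt m+\sqrt k+t$, except with probability at most $2e^{-t^2/2}$.
* By [15, Theorem 1.1], there are absolute constants $c_1,c_2>0$ such that its smallest singular value exceeds $c_1(\sqrt m-\sqrt{k-1})$, except with probability at most $2^{-(m-k+1)}+e^{-c_2m}$.

Apply the first bound to $\Xi$ with $t=\sqrt N$. This gives $hw_N\le\frac34\kappa$. If $m\ge10^4N$, it also gives

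$$\tfrac9{10}hw_1\ge\tfrac9{10}\big(\tfrac{98}{102}\big)^2\,\tfrac34\kappa\ge\tfrac12\kappa\ge\mu_j\qquad\text{for all }j .$$

Suppose instead that $m<10^4N$. By the minimax principle, $w_j$ is at least the square of the smallest singular value of the first $N-j+1$ rows of $\Xi$. Also $\sqrt m-\sqrt{N-j}\ge(q+j)/(2\sqrt m)$. By the second bound, except with probability at most $2^{-q}+Ne^{-c_2N}$,

$$w_j\ge\frac{c_1^2(q+j)^2}{4m}\qquad(1\le j\le N).$$

Since $h\ge\kappa/(12m)$, it follows that $\frac9{10}hw_j\ge c_3\kappa(q+j)^2/N^2$, with an absolute constant $c_3>0$. On the other hand, by (2.3) and the choice of $N$ and $q$,

$$\mu_j\le\frac{\kappa\,(j+DL)^2}{\Phi(DL)^2}\le(200c_0)^2\,\frac{\kappa\,(q+j)^2}{N^2}.$$

We fix $c_0=\sqrt{c_3}/200$, and the second condition in (6.3) follows.

Finally, Lemma 5.1 gives $\mathbb E\operatorname{tr}Q=D/(q-1)$. By Markov's inequality, $Q\preceq I$ except with probability at most $D/(q-1)$.

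The total probability of failure is at most

$$2e^{-N/2}+2^{-q}+Ne^{-c_2N}+\frac D{q-1}.$$

Since $N\ge c_0L-1$ and $q\ge DL/200$, this is at most $1/10$ once $L_0$ is large enough. □
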